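# A SHORT PROOF OF THE LIMIT THEOREM BEHIND DATASET COMPOSITION LAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The excess loss of a model trained on several data sources can often be split into a factor for dataset size and a factor for composition. The main theorem supporting this split is the asymptotic normality of M-estimators with Donsker gradients. Its standard proof relies on the sample-path theory of the limiting Gaussian process and on a preliminary convergence rate. We give a two-paragraph proof that needs neither. It applies the definition of weak convergence to one family of closed sets and then solves an exact linear equation, and it also covers unbounded and nonsmooth gradients. We prove the accompanying finite-sample law for least squares without matrix concentration or matrix series. Along the way we show that an interchange of derivative and expectation, left implicit in the original statement, cannot be omitted.

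## 1 INTRODUCTION

Choosing how much data to buy from each of several sources requires knowing how the choice affects test loss. The paper *Predicting the impact of dataset composition on model performance* (Anonymous, n.d.), which we call the source paper, models the excess loss from $n$ samples with mixture weights $q$. Its theory leads to the formula

$$\log L(n,q)\approx-\log n+\log C(q),\qquad C(q):=\operatorname{Tr}\Big(\Sigma^*\Big(\sum_k q_k\Sigma_k\Big)^{-1}\Big). \tag{1}$$

Here $\Sigma_k$ describes source $k$ and $\Sigma^*$ describes the test distribution. For general losses, (1) is derived from the paper's one theorem, Theorem 3.1, an asymptotic normality result credited to van der Vaart (1998). For least squares, its Proposition 3.1 gives a finite-sample version. We prove both under the same numbers, and our main contribution is the proof of the theorem.

The difficulty in the theorem is that the empirical gradient is evaluated at a point chosen from the same data. The source paper handles this step by citation. Written out, the standard argument has five steps, all found in van der Vaart (1998):

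1. Show that the gradient is continuous in the parameter as a map into $L^2$.
2. Show that a tight Gaussian limit has continuous paths for the $L^2$ metric (Lemma 18.15, which builds on the finite-partition criterion of Theorem 18.14).
3. Use joint weak convergence to evaluate the empirical process at a random function (Lemma 19.24).
4. Linearize, and prove that the estimation error is $O_P(n^{-1/2})$ (proof of Theorem 5.21).
5. Use that rate to remove the remainder in the linearization.

Our observation is that *the empirical process is already continuous at the true parameter, and continuity at a point survives uniform limits*. We can therefore build continuity into the closed sets on which weak convergence is tested. This replaces steps 1–3 by one inequality, which uses nothing about the limit except that it is a probability measure. An exact linearization then replaces steps 4–5 by one matrix inversion.

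**Related work** Normality of approximate roots of estimating equations goes back to Huber (1967). The simplest proof we know that starts from a Donsker hypothesis is the one listed above. The shorter accounts we know either assume the conclusion of step 3, called stochastic equicontinuity, or require dominated higher derivatives (van der Vaart, 1998, Theorem 5.41).

Both halves of our proof have precedents. Testing weak convergence on closed sets of functions with large oscillation is a classical route to equicontinuity when the limit is known to have continuous paths (Pollard, 1984). Our change to the sets makes that knowledge unnecessary. We have not seen it used for this theorem, although it is elementary enough to have been noticed before.

The exact linearization is Carathéodory's description of the derivative (Acosta & Delgado, 1994; Arora et al., 2021). Andrews (1994) likewise avoids the rate step, using a mean value expansion of a continuously differentiable population gradient. García Meixide (2026) uses the exact factorization for a scalar parameter, but assumes equicontinuity and derives the rate separately.

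For least squares, whitening and comparing sample and population covariances is standard (Hsu et al., 2014; Kuchibhotla et al., 2019), as is the Chernoff bound we use. We claim only an economical arrangement of these tools. Mourtada & Rosasco (2022) also avoid matrix concentration, for the expected risk of ridge regression. Likelihood estimation under covariate shift is studied by Shimodaira (2000) and by Ge et al. (2023), whose bounds feature the trace in (1).

## 2 PROBLEM STATEMENT AND A TOY EXAMPLE

The examples $z_i=(x_i,y_i)$ are drawn independently from $p=\sum_kq_kp_k$, and $p_n$ is their empirical distribution. For $\theta\in\Theta\subseteq\mathbb R^d$, let $\psi_\theta(z)\in\mathbb R^d$ be integrable in $z$. The case of interest is a gradient, $\psi_\theta(z)=\nabla\ell(z;\theta)$. Define

$$\Psi(\theta):=\mathbb E_p[\psi_\theta],\qquad G_n(\theta):=\sqrt n\,\big(\mathbb E_{p_n}[\psi_\theta]-\Psi(\theta)\big).$$

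As usual, probabilities and expectations of nonmeasurable quantities are outer ones.

Let $\ell^\infty(\Theta)$ be the space of bounded real functions on $\Theta$ with the supremum norm. The family $\psi$ is *Donsker* if each coordinate $G_{n,j}$ converges weakly in this space to a tight Borel probability measure $\mu_j$. That is, $\mathbb E f(G_{n,j})\to\int f\,d\mu_j$ for all bounded continuous $f$. Taking $f=(1-m\operatorname{dist}(\cdot,F))_+$ and letting $m\to\infty$ gives the familiar portmanteau inequality

$$\limsup_{n}\mathbb P(G_{n,j}\in F)\le\mu_j(F)\qquad\text{for every closed }F\subseteq\ell^\infty(\Theta). \tag{2}$$

This is the only consequence of the Donsker property that we use.

One point in the source statement needs care. It expresses the limiting covariance through the mean Hessian $\mathbb E_p[\nabla^2\ell(z;\theta_\infty)]$ at the population minimizer $\theta_\infty$. The first line of its proof takes this matrix to be the derivative of $\Psi$ at $\theta_\infty$. We read that identity as part of the hypotheses, because the statement is false without it.

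**A toy loss:** Let $z$ be uniform on $[-1,1]\setminus\{0\}$, let $\Theta=(-2,2)$, and set

$$\ell(z;\theta)=\frac{(\theta-z)^2}{2}+\frac{\theta^2+2z^2}{\sqrt{\theta^2+z^2}},\qquad \psi_\theta(z)=\theta-z+\frac{\theta^3}{(\theta^2+z^2)^{3/2}}.$$

The loss is smooth and strictly convex in $\theta$. As functions of $z$, the gradients are bounded by $4$ and have total variation at most $4$. Uniformly bounded classes of uniformly bounded variation are Donsker (van der Vaart, 1998, Example 19.11). The last term of $\psi_\theta$ has the sign of $\theta$, so the empirical minimizer lies between $0$ and the sample mean. It therefore converges in probability to $\theta_\infty=0$.

At $\theta=0$, the Hessian equals $1$ for every $z$ and the gradient has variance $1/3$. The mean Hessian thus predicts a limiting variance of $1/3$. However, integration gives $\Psi(\theta)=\theta+\theta/\sqrt{1+\theta^2}$, so $\Psi'(0)=2$. By Theorem 3.1 below, the true limiting variance is $1/12$. We therefore state the theorem in terms of the derivative of $\Psi$, as van der Vaart does.

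## 3 METHOD AND THEORY

We begin with least squares and then turn to the main theorem. Complete proofs are in the appendix.

### 3.1 Linear regression

Let $y=x^\top\beta+\epsilon$ with independent $N(0,1)$ noise. Write $\Sigma_k=\mathbb E_{p_k}[xx^\top]$, and let $\Sigma^*\ne0$ be the second moment matrix of an independent test point $x^*$. We need only $\Sigma:=\sum_kq_k\Sigma_k$ to be invertible. The covariates are subgaussian, so for some $\kappa>0$ the vector $u=\Sigma^{-1/2}x$ satisfies

$$\mathbb E\exp\big((v^\top u)^2/\kappa\big)\le2\qquad\text{for all unit vectors }v.$$

The probability in the source paper's proposition is over the design matrix $X$. Accordingly, for the least squares estimator $\hat\beta$, we set $L(n,q):=\mathbb E[(x^{*\top}(\hat\beta-\beta))^2\mid X]$. Averaging over $X$ as well would need further assumptions, since $X^\top X$ can be singular with positive probability (see Mourtada, 2022).

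**Proposition 3.1.** *Let $\delta\in(0,1)$, and let $n$ be large enough that $\eta:=2\kappa d\sqrt{\log(2d^2/\delta)/n}\le1/2$. With probability at least $1-\delta$, the matrix $X^\top X$ is invertible and*

$$\big|\log L(n,q)+\log n-\log C(q)\big|\le2\eta.$$

For $\delta\le1/2$, this is the source paper's error term $O(\sqrt{\log(1/\delta)/n})$. The constant depends on $d$, as it does there. Remark A.1 removes $d$ from the leading term.

The proof writes $nL(n,q)/C(q)$ as a weighted average of the reciprocal eigenvalues of the whitened sample covariance. A scalar bound on each entry places all of these eigenvalues near $1$.

### 3.2 General M-estimators

**Theorem 3.1.** *Let $\theta_\infty\in\Theta$, let $\theta_n$ be estimators with values in $\Theta$, and assume:*

*(a) The family $\psi$ is Donsker, and $\theta\mapsto\psi_\theta(z)$ is continuous at $\theta_\infty$ for $p$-almost every $z$.*

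*(b) $\Psi(\theta_\infty)=0$, the map $\Psi$ has an invertible derivative $J$ at $\theta_\infty$, and $V:=\mathbb E_p[\psi_{\theta_\infty}\psi_{\theta_\infty}^\top]$ is finite.*

*(c) $\theta_n\to\theta_\infty$ in probability, and $\mathbb E_{p_n}[\psi_{\theta_n}]=o_P(n^{-1/2})$.*

*Then*

$$\sqrt n(\theta_n-\theta_\infty)=-J^{-1}G_n(\theta_\infty)+o_P(1)\ \xrightarrow{d}\ N\big(0,\,J^{-1}VJ^{-\top}\big).$$

To recover the source theorem, take $\psi=\nabla\ell$. A twice differentiable loss has a continuous gradient, and $J$ and $V$ are the matrices denoted there by $I_{\theta_\infty}$ and $\Sigma_{\theta_\infty}$. Boundedness of the gradients is not needed. Condition (a) even allows jumps: the quantile score $\mathbf 1\{z\le\theta\}-\tau$ is almost surely continuous at $\theta_\infty$ whenever $p$ has no atom there.

The scaling law follows by applying the test loss to this limit. Let $R(\theta):=\mathbb E_{p^*}[\ell(z;\theta)-\ell(z;\theta_\infty)]$ for a test distribution $p^*$.

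**Corollary 3.1.** *In Theorem 3.1, suppose that $R\ge0$ and $R(\theta_\infty+h)=\frac12h^\top\Sigma^*h+o(\|h\|^2)$. Then $nR(\theta_n)$ converges in distribution to a variable with mean $c:=\frac12\operatorname{Tr}(\Sigma^*J^{-1}VJ^{-\top})$. Moreover, $\mathbb E R(\theta_n)=c/n+o(1/n)$ if and only if*

$$\lim_{M\to\infty}\limsup_n\mathbb E\,(nR(\theta_n)-M)_+=0. \tag{3}$$

For a well-specified likelihood satisfying the information identity, $V=J=\sum_kq_k\Sigma_k$, where $\Sigma_k$ is now the mean Hessian on source $k$. Then $c=C(q)/2$, which gives (1) with the intercept shifted by $-\log2$.

This corrects Corollaries 3.2 and A.1 of the source paper in two respects. It restores the factor $1/2$ from Taylor's formula, and it supplies the condition for passing to expectations. Condition (3) does not follow from (a)–(c). Resetting $\theta_n$ to a fixed point with $R>0$ on an event of probability $n^{-1/2}$ preserves all three, but makes $n\,\mathbb ER(\theta_n)$ diverge.

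## 4 DISCUSSION

The proof of the main theorem uses the definitions of weak convergence and of the derivative, the central limit theorem in $\mathbb R^d$, and Slutsky's lemma. It invokes no theorem about empirical or Gaussian processes.

The saving comes from the pointwise continuity of the gradient, which the source theorem assumes but the standard proof uses only to obtain $L^2$ continuity. Our argument does not cover scores that are continuous only in $L^2$, which lie outside the source theorem. We have also not revisited the source paper's separate statements on approximate diagonalization and binning.

## REFERENCES

E. Acosta and C. Delgado. Fréchet vs. Carathéodory. *American Mathematical Monthly*, 101, 1994.

D. W. K. Andrews. Empirical process methods in econometrics. In *Handbook of Econometrics*, volume IV, chapter 37. Elsevier, 1994.

Anonymous. Predicting the impact of dataset composition on model performance. Manuscript under double-blind review, n.d.

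S. Arora, H. Browne, and D. Daners. An alternative approach to Fréchet derivatives. *Journal of the Australian Mathematical Society*, 2021.

C. García Meixide. Stochastic order symbols form a ring that Lean verifies. *arXiv:2612.00203*, 2026.

J. Ge, S. Tang, J. Fan, C. Ma, and C. Jin. Maximum likelihood estimation is all you need for well-specified covariate shift. *arXiv:2311.15961*, 2023.

D. Hsu, S. M. Kakade, and T. Zhang. Random design analysis of ridge regression. *Foundations of Computational Mathematics*, 14(3):569–600, 2014.

P. J. Huber. The behavior of maximum likelihood estimates under nonstandard conditions. In *Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 1967.

A. K. Kuchibhotla, L. D. Brown, A. Buja, and J. Cai. All of linear regression. *arXiv:1910.06386*, 2019.

J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 2022.

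J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *arXiv:2203.08564*, 2022.

D. Pollard. *Convergence of Stochastic Processes*. Springer, 1984.

H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90, 2000.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## A APPENDIX

**Proposition 3.1.** *If $\eta=2\kappa d\sqrt{\log(2d^2/\delta)/n}\le1/2$, then with probability at least $1-\delta$ the matrix $X^\top X$ is invertible and $|\log(nL(n,q)/C(q))|\le2\eta$.*

**Proof** Suppose that $\mathbb Ee^{|\xi|}\le2$ and $0\le t\le1$. The exponential series gives $e^{t\xi}\le1+t\xi+t^2(e^{|\xi|}-1)$, so $\mathbb Ee^{t\xi}\le e^{t\mathbb E\xi+t^2}$. By Markov's inequality, the mean $\bar\xi$ of $n$ independent copies satisfies

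$$\mathbb P(\bar\xi-\mathbb E\xi\ge2t)\le e^{-nt^2}. \tag{4}$$

The $2d^2$ variables $\xi=\pm u_au_b/\kappa$ satisfy $\mathbb Ee^{|\xi|}\le2$, by $|u_au_b|\le(u_a^2+u_b^2)/2$ and convexity. Apply (4) to each with $t=\eta/(2\kappa d)$. This is at most $1$, because $1+1/\kappa\le\mathbb Ee^{u_1^2/\kappa}\le2$ forces $\kappa\ge1$.

Let $S:=n^{-1}\Sigma^{-1/2}X^\top X\Sigma^{-1/2}$, the sample mean of $uu^\top$. By a union bound, with probability at least $1-\delta$ every entry of $S-I$ has absolute value at most $\eta/d$. Then $\|S-I\|_F\le\eta$, so the eigenvalues $\lambda_a$ of $S$ lie in $[1-\eta,1+\eta]$.

On this event $\hat\beta-\beta=(X^\top X)^{-1}X^\top\epsilon$ has conditional mean zero and covariance $(X^\top X)^{-1}$. Hence $L(n,q)=\operatorname{Tr}(\Sigma^*(X^\top X)^{-1})$. The matrix $W:=\Sigma^{-1/2}\Sigma^*\Sigma^{-1/2}/C(q)$ is positive semidefinite with trace $1$. In an orthonormal eigenbasis $(v_a)$ of $S$,

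$$\frac{nL(n,q)}{C(q)}=\operatorname{Tr}(WS^{-1})=\sum_a\frac{v_a^\top Wv_a}{\lambda_a}\in\Big[\frac1{1+\eta},\frac1{1-\eta}\Big]\subseteq[e^{-2\eta},e^{2\eta}].\qquad\square$$

**Remark A.1.** With probability at least $1-2\delta$, the error is also at most $3\kappa\sqrt{\log(2/\delta)/n}+3\eta^2$. Thus $d$ appears only in a term of order $1/n$.

To see this, use $1/\lambda=1-(\lambda-1)+(\lambda-1)^2/\lambda$. On the event above,

$$|\operatorname{Tr}(WS^{-1})-1|\le|\operatorname{Tr}(WS)-1|+2\eta^2.$$

The variable $u^\top Wu$ is a convex combination of squares $(v^\top u)^2$ with $\|v\|=1$, so (4) applies to $\pm u^\top Wu/\kappa$. It gives $|\operatorname{Tr}(WS)-1|\le2\kappa\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$. Finally, $|\log s|\le\frac32|s-1|$ for $s\ge2/3$.

**Theorem 3.1.** *Under (a)–(c), $\sqrt n(\theta_n-\theta_\infty)=-J^{-1}G_n(\theta_\infty)+o_P(1)\xrightarrow{d}N(0,J^{-1}VJ^{-\top})$.*

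**Proof** Fix a coordinate $j$ and $\varepsilon>0$. For $r>0$, let

$$F_r:=\Big\{g\in\ell^\infty(\Theta):\ g\text{ is continuous at }\theta_\infty\ \text{ and }\sup_{\|\theta-\theta_\infty\|\le r}|g(\theta)-g(\theta_\infty)|\ge\varepsilon\Big\}.$$

Both conditions are preserved by uniform limits, so $F_r$ is closed. No function satisfies both for every $r$, so $F_r\downarrow\emptyset$ as $r\downarrow0$. By (a) and (b), $G_{n,j}$ is almost surely continuous at $\theta_\infty$. Hence consistency and (2) give

$$\limsup_n\mathbb P\big(|G_{n,j}(\theta_n)-G_{n,j}(\theta_\infty)|\ge\varepsilon\big)\le\limsup_n\Big[\mathbb P(\|\theta_n-\theta_\infty\|>r)+\mathbb P(G_{n,j}\in F_r)\Big]\le\mu_j(F_r).$$

Letting $r\downarrow0$ shows that $G_n(\theta_n)=G_n(\theta_\infty)+o_P(1)$.

Next set $A(\theta_\infty):=J$, and for $h=\theta-\theta_\infty\ne0$ set

$$A(\theta):=J+\frac{(\Psi(\theta)-Jh)\,h^\top}{\|h\|^2}.$$

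Then $\Psi(\theta)=A(\theta)(\theta-\theta_\infty)$ exactly, and (b) says that $A(\theta)\to J$ as $\theta\to\theta_\infty$. By (c) and the first paragraph,

$$A(\theta_n)\sqrt n(\theta_n-\theta_\infty)=\sqrt n\,\Psi(\theta_n)=\sqrt n\,\mathbb E_{p_n}[\psi_{\theta_n}]-G_n(\theta_n)=-G_n(\theta_\infty)+o_P(1).$$

Since $A(\theta_n)\to J$ in probability, it is invertible with probability tending to one, with inverse $J^{-1}+o_P(1)$. The central limit theorem gives $G_n(\theta_\infty)\xrightarrow{d}N(0,V)$. Multiplying by the inverse and applying Slutsky's lemma completes the proof. $\square$

**Corollary 3.1.** *Suppose also that $R\ge0$ and $R(\theta_\infty+h)=\frac12h^\top\Sigma^*h+o(\|h\|^2)$. Then $nR(\theta_n)$ has a limit law with mean $c=\frac12\operatorname{Tr}(\Sigma^*J^{-1}VJ^{-\top})$, and $n\,\mathbb ER(\theta_n)\to c$ if and only if (3) holds.*

**Proof** By the theorem, $Z_n:=\sqrt n(\theta_n-\theta_\infty)$ converges in distribution to $Z\sim N(0,J^{-1}VJ^{-\top})$. Therefore

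$$Y_n:=nR(\theta_n)=\tfrac12Z_n^\top\Sigma^*Z_n+o_P(1)\ \xrightarrow{d}\ Y:=\tfrac12Z^\top\Sigma^*Z,$$

and $\mathbb EY=c$. For $M>0$, write $\mathbb EY_n=\mathbb E\min(Y_n,M)+\mathbb E(Y_n-M)_+$. Since $Y_n\ge0$, the first term converges to $\mathbb E\min(Y,M)$, which increases to $c$ as $M\to\infty$. It follows that $\liminf_n\mathbb EY_n\ge c$ and

$$\limsup_n\mathbb EY_n=c+\lim_{M\to\infty}\limsup_n\mathbb E(Y_n-M)_+,$$

which proves the equivalence. $\square$
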